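# Double and Uniform Limits for Minimum Hellinger Distance Estimation after Random Projections

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li, Vidyashankar, Diao and Ahmed obtained iterated Gaussian limits for the minimum Hellinger distance estimator computed from randomly projected location-scale data. In their theorems the block length $J$ is fixed, the number of blocks $B$ tends to infinity, and the sensing variance tends to zero. They left the double limit open. We prove it for smooth parent densities with more than two moments and suitable kernels and bandwidths. It follows from a linear representation that is uniform in $J$, in the number of projections per block, and in the sensing distribution, subject to moment and non-degeneracy conditions on the latter. If $J$ exceeds a large multiple of $\log B$ and the sensing variables have enough moments, the representation needs no smoothness of the parent density. For $J\to\infty$ we also find the limiting covariance at non-vanishing sensing variance. Counterexamples show that the order $\log B$ is optimal, and that the restrictions on the sensing distribution and the bandwidth cannot be dropped.

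**Keywords:** compressed data; Hellinger distance; double limit; uniform asymptotic normality; representation formula; location-scale family

## 1. Introduction

A data stream that is too large to store can be cut into blocks, and each block replaced by a few random linear combinations of its entries. Inference must then rely on these summaries. Since the original records can no longer be inspected, one would like an estimator that resists anomalies and is efficient when the model holds.

We consider $B$ blocks of $J$ independent and identically distributed (i.i.d.) observations with density

$$\frac1\sigma f\Big(\frac{x-\mu}{\sigma}\Big),\qquad \theta=(\mu,\sigma),$$

where $f$ is known. Each block is reduced to $S$ projections, whose coefficients have mean one and variance $\gamma^2$. Li, Vidyashankar, Diao and Ahmed [1] introduced the minimum Hellinger distance estimator (MHDE) for such data. Their Theorems 1 and 2 treat fixed $J$ and one projection from each block. They show that the two iterated limits, as $B\to\infty$ and $\gamma\to0$, give the same Gaussian law. The double limit and uniform asymptotic normality are left open in their Remark 3 and Sections 6 and 7. A separate treatment is announced there, but we know of no published solution.

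The purpose of this paper is to let $B$, $J$, $S$ and the sensing distribution vary together, for the same estimator. Throughout, $f$ has more than two moments and the bandwidth lies in an explicit range. The results are as follows.

1. For smooth $f$ and fixed $J$, the double limit exists, with no relation between $\gamma$ and $B$. It remains valid for arbitrarily varying $J$ if a sufficiently high moment of the sensing variables stays bounded (Theorem 2).
2. Under that moment bound, asymptotic normality requires no smoothness of $f$ once $J$ exceeds a large multiple of $\log B$. The density may be discontinuous or unbounded (Theorem 1).
3. In both settings, under the moment bound and with $J\to\infty$, the limiting covariance is explicit for every $S$ and every bounded $\gamma$ (Theorem 3). For $S\ge2$, a suitable two-point sensing law estimates $\sigma$ more precisely than $\gamma=0$ does.
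4. The conclusions can fail if the moment bound is removed, if $f$ is not smooth and $J=o(\log B)$, or if the bandwidth is too small (Theorem 4).

Earlier limit theorems for kernel-based minimum Hellinger and minimum disparity estimators [2–6], including the recent extensions to private data [7] and survey designs [8], concern a fixed parametric family. Here the family changes with $B$, is generally not a location-scale family, and has no closed form. Estimation from sums of a growing number of terms has been studied by other methods in [9,10].

Section 2 fixes notation and records the tools we borrow. Section 3 contains the results and their proofs. Section 4 compares sensing distributions, Section 5 discusses the scope of the results, and Section 6 concludes.

## 2. Background on Minimum Hellinger Distance Estimation

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and norm of $L^2(\mathbb R)$. The affinity of two densities is

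$$\mathcal A(g,h)=\langle\sqrt g,\sqrt h\rangle=1-\tfrac12\|\sqrt g-\sqrt h\|^2 .$$

The MHDE of Beran [2] maximizes the affinity between a density estimate and the model. We follow his plan of linearizing in $\sqrt g$. The square root creates a bias, which Tamura and Boos [3] observed need not be negligible. Lemma 6 below controls it through a cancellation that survives random projection.

We use three standard inequalities (see [11]).

- *Marcinkiewicz–Zygmund.* For centered i.i.d. $V_j$ and $x\ge2$, $E|\sum b_jV_j|^x\le C_x|b|^xE|V_1|^x$.
- *Efron–Stein.* If $F$ is a function of $B$ independent variables and $F_l$ does not depend on the $l$th one, then $\operatorname{Var}F\le\sum_lE(F-F_l)^2$.
- *Bounded differences.* If changing one variable changes $F$ by at most $d$, then $P(F\ge EF+x)\le\exp\{-2x^2/(Bd^2)\}$.

The application of the last inequality to the $L^1$ error of a kernel estimate is due to Devroye [12]. Lemma 2 uses the classical projection formula for scores [13]; see Bobkov [14,15] for higher moments and derivatives. Lemma 3 adapts to random weights the splitting method used by Bally and Caramellino [16].

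## 3. Uniform Hellinger Distance Theory for Compressed Data

### 3.1. Random Projections

Write $X_{jl}=\mu+\sigma\varepsilon_{jl}$ for $j\le J$ and $l\le B$, where the $\varepsilon_{jl}$ are i.i.d. with density $f$. A *design* is the law of a random unit vector $a\in\mathbb R^J$. Let $a_{il}$ be i.i.d. copies of $a$, independent of the data. The compressed observations are

$$Y_{il}=a_{il}^\top X_l,\qquad 1\le i\le S,\quad 1\le l\le B .$$

The designs of [1], which we call *product designs*, have $a=r/|r|$. Here $r_1,\dots,r_J$ are i.i.d. with a law $q$ of mean $1$ and variance $\gamma^2\ge0$. We allow $q$ to have atoms, and set $a=a^0:=J^{-1/2}(1,\dots,1)^\top$ when $r=0$.

Put

$$A=\sum_ja_j,\qquad Z=\sum_ja_j\varepsilon_j,\qquad m=EA,\qquad D=A-m .$$

We always have $m\neq0$ below. With $L=A/m$ and $\nu=m\mu$, a compressed observation has the form

$$Y=\nu L+\sigma Z=\nu+\mu D+\sigma Z .$$

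Its density is denoted by $h_J(\cdot|\theta)$. We work with the rescaled parameter $\vartheta=(\nu,\sigma)$.

### 3.2. The Estimator

Let $\Theta\subset\mathbb R\times(0,\infty)$ be compact, and let $\Theta_0$ be a compact subset of its interior. As in [1], define

$$g^{(i)}(y)=\frac1{Bc_B}\sum_{l=1}^BK\Big(\frac{y-Y_{il}}{c_B}\Big),\qquad \hat\theta_i\in\operatorname*{argmax}_{\theta\in\Theta}\mathcal A\big(g^{(i)},h_J(\cdot|\theta)\big),\qquad \hat\theta=\frac1S\sum_{i=1}^S\hat\theta_i .$$

A maximizer exists because $\theta\mapsto h_J(\cdot|\theta)$ is continuous in $L^1$, and any measurable choice is allowed. Write $\hat\theta=(\hat\mu,\hat\sigma)$ and $\hat\vartheta=(m\hat\mu,\hat\sigma)$. Statements about a single $\hat\theta_i$ are obtained by taking $S=1$.

### 3.3. Main Results

Fix $M\ge1$ and exponents with

$$2<k\le p,\qquad \frac2k+\frac4p\le1 .$$

Every $k>2$ is admissible if $p$ is large. For a $C^2$ density $\varphi$, set

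$$\mathcal R(\varphi)=\int_{\varphi>0}\big(|\varphi'/\varphi|^p+|\varphi''/\varphi|^{p/2}\big)\varphi .$$

**Model assumptions**

**(D1)** $f$ has mean $0$, variance $1$ and a finite absolute moment of order $k$.

**(D2)** $f$ is $C^2$, $f''$ is bounded and $\mathcal R(f)<\infty$.

**Kernel assumptions**

**(B1)** $K$ is a bounded symmetric density supported in $[-1,1]$, and is bounded away from zero near the origin.

**(B2)** For some $0<\eta<\eta_0:=(1-1/p)k/(k+1)$,

$$\zeta_B:=\sqrt B\,\{c_B^2+(Bc_B)^{-\eta}\}\to0 .$$

**Design assumptions**

**(R1)** $|m|\ge1/M$ and $E|D|^p\le M$.

**(R2)** The design is a product design with $E|r_1|^{2p}\le M$.

Since $2/k+3/p<1$, we have $\eta_0>2/3$. Hence (B2) holds for $c_B=B^{-b}$ throughout the nonempty range $1/4<b<1-1/(2\eta_0)$. The normal, logistic and Student densities satisfy (D2) for every $p$.

**Theorem 1.** *Assume (D1), (B1) and (B2). There are positive constants $C,\delta,B_0,M_0$, depending only on $f,K,(c_B),k,p,\eta,M,\Theta,\Theta_0$, with the following property. Let $B\ge B_0$, $J\ge1$, $S\ge1$ and $\theta\in\Theta_0$, and suppose that either*

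*(I) (D2) and (R1) hold, or*

*(II) (R2) holds and $J\ge M_0\log B$.*

*Then*

$$E\Big|\sqrt B(\hat\vartheta-\vartheta)-\frac1{S\sqrt B}\sum_{l=1}^B\sum_{i=1}^S\psi(Y_{il})\Big|\le C\zeta_B^{\delta},\qquad \psi=I^{-1}u\,1_{\{|u|\le B\}} .\tag{1}$$

*In case (I), $u$ and $I$ are the score and Fisher information of $h_J$ with respect to $\vartheta$. In case (II), they are those of a smooth family, constructed in Lemma 3, that lies within $L^1$ distance $2J^{-1}B^{-6}$ of $h_J$ at every parameter value. The eigenvalues of $I$ lie in $[1/C,C]$. For $S=1$ and a standard bivariate Gaussian vector $G$,*

$$\sup_x\big|P\big(\sqrt B\,I^{1/2}(\hat\vartheta-\vartheta)\le x\big)-P(G\le x)\big|\to0\qquad(B\to\infty),\tag{2}$$

*uniformly over all such $J$, $\theta$ and designs.*

Let $I_J(\theta)$ be the Fisher information for $\theta$ in $J^{-1/2}\sum_jX_{j1}$, which is the compressed observation at $\gamma=0$.

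**Theorem 2.** *Assume (D1), (D2), (B1) and (B2). Consider product designs, and let $J,S,q$ and $\theta\in\Theta_0$ depend on $B$ in any way such that $\gamma\to0$. If $J^{p/2}\gamma^2$ is bounded, or if (R2) holds, then*

$$\sqrt B\,I_J(\theta)^{1/2}(\hat\theta-\theta)\xrightarrow{d}G .$$

*In particular, for fixed $J$ and $\theta$, and with no assumption on $q$ beyond its mean and variance,*

$$\lim_{(B,\gamma)\to(\infty,0)}P\big(\sqrt B(\hat\theta-\theta)\le x\big)=P\big(I_J(\theta)^{-1/2}G\le x\big).$$

The next result does not require $\gamma\to0$. Put

$$\beta=1+\gamma^2,\qquad v=\frac{\operatorname{Var}\{(r_1-\beta)^2\}}{4\beta^3},\qquad \tau^2=\sigma^2+\mu^2v,$$

$$V_\mu=\frac{\beta\tau^2}{S}+\Big(1-\frac1S\Big)\sigma^2,\qquad V_\sigma=\frac{\tau^4}{2\sigma^2S}+\Big(1-\frac1S\Big)\frac{\sigma^2}{2\beta^2}.\tag{3}$$

**Theorem 3.** *Assume (D1), (B1), (B2) and (R2). Let $J,S,q$ and $\theta\in\Theta_0$ depend on $B$, with $J\to\infty$. If (D2) holds, or if $J\ge M_0\log B$, then*

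$$\Big(\sqrt{JB/V_\mu}\,(\hat\mu-\mu),\ \sqrt{B/V_\sigma}\,(\hat\sigma-\sigma)\Big)\xrightarrow{d}G .$$

**Remark 1.** These theorems cover cases that the assumptions of [1] exclude even for fixed $J$. Take Gaussian $f$, $\mu\ne0$, $J\ge2$ and $\gamma>0$. The ratio of $h_J$ to its version at $\gamma=0$ is then a mixture of exponential functions of $y$, not all constant, so it is unbounded. Thus condition (V4) in Theorem 2 of [1] fails. For Student's density with $J=1$, conditions (B2), (M4′) and (M6′) of [1] together require more than four degrees of freedom, whereas more than two suffice here.

Below, $C$ and $\delta$ are positive constants with the dependence stated in Theorem 1. Their values may change from line to line.

### 3.4. Regularity of the Compressed Model

For a product design, let $\bar r=J^{-1}\sum r_j$ and $Q=J^{-1}\sum r_j^2$.

**Lemma 1.** *Every product design satisfies*

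$$0\le1-m/\sqrt J\le2\gamma^2,\qquad E(\sqrt J-A)^p\le2^pJ^{p/2}\gamma^2,\tag{4}$$

$$|A-\sqrt{J/\beta}|\le\sqrt J\,(|\bar r-1|+|Q-\beta|).\tag{5}$$

*Under (R2), the right side of (5) is bounded in $L^p$. Consequently, (R2) implies (R1), with a larger constant, if $\gamma\le1/2$ or $J$ is large.*

**Proof.** We have $|a-a^0|\le2|J^{-1/2}r-a^0|$ and $1-A/\sqrt J=|a-a^0|^2/2\in[0,2]$. Taking expectations gives (4). Next, $A/\sqrt J=\bar r/\sqrt Q$ has modulus at most one, so

$$\Big|\frac{\bar r}{\sqrt Q}-\frac1{\sqrt\beta}\Big|\le\big|1-\sqrt{Q/\beta}\big|+|\bar r-1|\le|Q-\beta|+|\bar r-1| .$$

The case $r=0$ of (5) is immediate. The $L^p$ bound is the Marcinkiewicz–Zygmund inequality. □

**Lemma 2.** *Let $V_1,\dots,V_n$ be i.i.d. with a density $\varphi$ satisfying (D2), and let $|b|=1$. The density $\varphi_b$ of $T=\sum b_jV_j$ is $C^2$, and $\|\varphi_b''\|_\infty\le n^{3/2}\|\varphi''\|_\infty$. Moreover, $\mathcal R(\varphi_b)$ is bounded in terms of $p$ and $\mathcal R(\varphi)$ alone.*

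**Proof.** For the first assertion, differentiate the convolution factor with the largest $|b_j|$. For the second, put $\rho_1=\varphi'/\varphi$, $\rho_2=\varphi''/\varphi$ and

$$H_1=\sum b_j\rho_1(V_j),\qquad H_2=H_1^2+\sum b_j^2(\rho_2-\rho_1^2)(V_j).$$

Both derivatives of $\varphi$ vanish almost everywhere on $\{\varphi=0\}$. Integrating the joint density by parts in the direction $b$ gives, for test functions $\chi$,

$$E\chi'(T)=-E\chi(T)H_1,\qquad E\chi''(T)=E\chi(T)H_2 .$$

Thus $(\varphi_b'/\varphi_b)(T)=E[H_1|T]$ and $(\varphi_b''/\varphi_b)(T)=E[H_2|T]$. Since $E\rho_1(V_1)=0$, the Marcinkiewicz–Zygmund and Minkowski inequalities bound $E|H_1|^p$ and $E|H_2|^{p/2}$. Jensen's inequality completes the proof. □

The two cases of Theorem 1 enter the proof only through the following condition.

**(H)** There is a pair $(\tilde Z,\Lambda)$, defined jointly with $(A,Z)$, such that $A$ is a function of $\Lambda$ and

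$$P(\tilde Z\ne Z)\le J^{-1}B^{-6},\qquad E[\tilde Z|A]=0,\qquad E\tilde Z^2\ge1 .$$

Given $\Lambda$, the variable $\tilde Z$ has a $C^2$ density $f_\Lambda$, with $E\|f_\Lambda''\|_\infty<\infty$ and

$$|m|^{-1}+E|\tilde Z|^k+E\big[(1+|D|)^p\{1+\mathcal R(f_\Lambda)\}\big]\le C .$$

**Lemma 3.** *Under (D1), condition (H) holds in case (I). It holds in case (II) if $M_0$ and $B_0$ are large enough.*

**Proof.** In both cases $E|Z|^k\le C$, by the Marcinkiewicz–Zygmund inequality given $a$. In case (I), take $\tilde Z=Z$ and $\Lambda=a$, and use Lemma 2.

Consider case (II). From $1/2\le E[r_1;r_1\ge1/2]$ we get $P(r_1\ge1/2)\ge1/(4\beta)$. By Chebyshev's inequality, there is therefore a fixed interval $U=[1/2,C]$ with $P(r_1\in U)\ge1/C$.

Let $f_0=\min(f,1)$. For $(x,x')\in U^2$, the density of $x\varepsilon_1+x'\varepsilon_2$ dominates

$$F(x,x',y)=\frac1{xx'}\int f_0(z/x)\,f_0\big((y-z)/x'\big)\,dz .$$

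This function is jointly continuous, because translations and dilations act continuously on $L^2$. It has positive integral in $y$. A finite cover of $U^2$ therefore yields $\alpha\in(0,1)$, $d>0$ and a measurable function $y_0(x,x')$ such that

$$F(x,x',y)\ge\alpha\,\varphi\big(y-y_0(x,x')\big).$$

Here $\varphi$ is the density proportional to $\exp\{-1/(d^2-y^2)\}$ on $(-d,d)$, which satisfies (D2).

Group the coordinates into $\lfloor J/2\rfloor$ pairs. Given $r$, the contribution to $\sum r_j\varepsilon_j$ of a pair with both weights in $U$ can be generated as follows. With probability $\alpha$ the pair is *marked*, and contributes $y_0$ plus an independent variable with density $\varphi$. Otherwise its contribution is drawn from the residual distribution.

The number $n$ of marked pairs is binomial, with success probability bounded below. By the bounded differences inequality, the event $\mathcal B=\{n<J/C\}$ has probability at most $\exp(-J/C)$ for a suitable $C$. This is at most $J^{-1}B^{-6}$ when $J\ge M_0\log B$ and $M_0$ is large.

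Let $\tilde Z=Z+1_{\mathcal B}G_0$, where $G_0$ is an independent standard normal variable. Then $E[\tilde Z|A]=0$, $E\tilde Z^2\ge1$ and $E|\tilde Z|^k\le C$. Let $\Lambda$ record $r$, the marks, all unmarked contributions and $Z1_{\mathcal B}$.

On $\mathcal B$, the density $f_\Lambda$ is a translate of the standard normal density. Off $\mathcal B$, $\tilde Z$ is conditionally a translate of $|r|^{-1}$ times a sum of $n$ independent variables with density $\varphi$. There, Lemma 2 and scaling give

$$\|f_\Lambda''\|_\infty\le C|r|^3,\qquad \mathcal R(f_\Lambda)\le C(|r|^2/n)^{p/2}\le CQ^{p/2}.$$

It remains to bound $E(1+|D|)^pQ^{p/2}$. On $\{Q\le2\beta\}$, use Lemma 1, which also bounds $1/|m|$. On $\{Q>2\beta\}$, we have $(1+|D|)Q^{1/2}\le6\sqrt J\,|Q-\beta|$, which is bounded in $L^p$. □

From now on we assume (H). Let $h_\vartheta$ be the density of $\tilde Y=\nu L+\sigma\tilde Z$, and let $s_\vartheta=\sqrt{h_\vartheta}$. At every parameter value,

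$$\|h_\vartheta-h_J(\cdot|\theta)\|_1\le2J^{-1}B^{-6}.\tag{6}$$

We omit the subscript at the true parameter. Dots denote derivatives in $\vartheta$, and primes denote derivatives in $y$. Put

$$u=\dot h/h,\qquad I=\int uu^\top h,\qquad w(y)=1+|y-\nu|,\qquad k_1=\frac{kp}{k+p}>2,$$

with $u=0$ on $\{h=0\}$. Since $k\le p$, we have $\int w^kh\le C$.

**Lemma 4.** *Assume (H) and $\theta\in\Theta_0$.*

*(a) The quantities $\sup h$, $\|s'\|$, $\|s''\|$, $\|\dot s'\|$, $\|(h^{1/4})'\|_4$ and $\int|u|^{k_1}h$ are at most $C$.*

*(b) For $|\Delta|\le1/C$, the remainder $d_\Delta=s_{\vartheta+\Delta}-s-\Delta^\top\dot s$ satisfies*

$$\|d_\Delta/w\|\le C|\Delta|^2,\qquad\|w^{k/p}d_\Delta\|\le C|\Delta|,\qquad\|d_\Delta\|\le C|\Delta|^{1+k/(2p)} .$$

*In particular, $\langle\dot s,s\rangle=0$.*

*(c) There is a function $\xi$ with $\int|\xi|^ph\le C$ such that*

$$\partial_\nu s=-s'-\frac{\xi s}{2m},\qquad\sigma\,\partial_\sigma s=-\frac s2-(y-\nu)s'+\frac{\mu\xi s}2 .$$

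*(d) The eigenvalues of $I$ lie in $[1/C,C]$.*

*(e) If $\theta_1\in\Theta$ and $\|s_{\vartheta_1}-s\|\le1/2$, then $|\vartheta_1-\vartheta|\le C\|s_{\vartheta_1}-s\|^{1-2/k}$.*

**Proof.** We have $h=E\phi$, where $\phi(y)=\sigma^{-1}f_\Lambda(z)$ and $z=(y-\nu L)/\sigma$. We may differentiate twice under the expectation. Indeed, $|D|\le2\sqrt J$, and $\|f_\Lambda\|_\infty+\|f_\Lambda'\|_\infty\le C(1+\|f_\Lambda''\|_\infty)$ is integrable.

Put $\rho_1=f_\Lambda'/f_\Lambda$ and $\rho_2=f_\Lambda''/f_\Lambda$. The derivatives of $\phi$ in $y,\nu,\sigma$ are $\phi/\sigma$ times

$$\rho_1(z),\qquad-L\rho_1(z),\qquad-1-z\rho_1(z).\tag{7}$$

Its second derivatives are $\phi/\sigma^2$ times

$$\rho_2,\quad -L\rho_2,\quad L^2\rho_2,\quad -(2\rho_1+z\rho_2),\quad L(2\rho_1+z\rho_2),\quad 2+4z\rho_1+z^2\rho_2 .$$

Here $|L|\le C(1+|D|)$ and $|z|\le Cw(y)(1+|D|)$. Define $N\ge0$ by

$$N(y)^2=E\big[(1+|D|)^2\{1+\rho_1(\tilde Z)^2+|\rho_2(\tilde Z)|\}\,\big|\,\tilde Y=y\big].$$

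By (H) and Jensen's inequality, $\int N^ph\le C$. Almost everywhere, each derivative of $h$ of order $j\in\{1,2\}$ is bounded by $CN^jh$, with one extra factor $w$ for each differentiation in $\vartheta$.

The same bounds hold with $s$ in place of $h$, and $|(h^{1/4})'|\le CNh^{1/4}$. To handle zeros of $h$, apply the chain rule and Taylor's integral formula to powers of $h+\epsilon$, and let $\epsilon\downarrow0$ by dominated convergence.

Since $2/k+4/p\le1$, Hölder's inequality gives

$$\int w^2N^4h+\int w^{2+2k/p}N^2h+\int(wN)^{k_1}h\le C .$$

Together with $\sup h\le\int|h'|$, this proves (a).

It also bounds $\|\ddot s/w\|$ and $\|w^{k/p}\dot s\|$ throughout a fixed neighborhood of $\vartheta$. Taylor's formula then gives the first two bounds in (b). The third follows by splitting the integral at $w=|\Delta|^{-1/2}$.

For (c), take $\xi(y)=\sigma^{-1}E[D\rho_1(\tilde Z)|\tilde Y=y]$, so that $|\xi|\le CN$. Substitute $L=1+D/m$ and $\sigma z=y-\nu-\mu D$ in (7), and take expectations.

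The upper bound in (d) follows from (a). For the lower bound, let $b\in\mathbb R^2$ and let $\chi$ be $C^1$ and Lipschitz. Integration by parts gives

$$\int\chi(y-\nu)\,b^\top u\,h\,dy=E\big[\chi'(\tilde Y-\nu)(b_1L+b_2\tilde Z)\big].$$

With $\chi(y)=y$, the Cauchy–Schwarz inequality yields $|b_1|\le C(b^\top Ib)^{1/2}$. Next let $\chi(0)=0$ and let $\chi'(y)$ be $y$ clipped to $[-T,T]$. For a large constant $T$,

$$E[\chi'(\tilde Y-\nu)\tilde Z]\ge\sigma E\tilde Z^2-T^{2-k}E|\tilde Y-\nu|^{k-1}|\tilde Z|\ge\sigma/2 .$$

Hence $|b_2|\le C(b^\top Ib)^{1/2}+C|b_1|$, which proves (d).

For (e), put $V=\|h_{\vartheta_1}-h\|_1\le2\|s_{\vartheta_1}-s\|\le1$. Both laws have bounded variance, so Chebyshev's inequality forces $|\nu_1-\nu|\le C$. Hölder's inequality then gives $\int w^2|h_{\vartheta_1}-h|\le CV^{1-2/k}$. Thus the two means, and the two variances, differ by at most $CV^{1-2/k}$. The mean of $h$ is $\nu$, and its variance is $\mu^2ED^2+\sigma^2E\tilde Z^2$. Since $|\mu_1-\mu|\le C|\nu_1-\nu|$ and $E\tilde Z^2\ge1$, (e) follows. □

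### 3.5. Representation Formula

In Lemmas 5–8 we assume (H) and (B1), and $g$ is the kernel estimate from an i.i.d. sample $\tilde Y_1,\dots,\tilde Y_B$ with density $h$. Write

$$c=c_B,\qquad t=(Bc)^{-1},\qquad K_c=c^{-1}K(\cdot/c),\qquad \bar h=K_c*h,\qquad e=\sqrt g-s .$$

Lemmas 5 and 6 hold for any $0<\eta<\eta_0$ and any sufficiently small $c$. They do not use (B2).

Two preliminary bounds are needed. First, if a density $\varphi$ has $\int w^k\varphi\le C$ and $0<x<k/(k+1)$ is fixed, Hölder's inequality gives

$$\int\varphi^{1-x}\le\Big(\int w^k\varphi\Big)^{1-x}\Big(\int w^{-k(1-x)/x}\Big)^x\le C .\tag{8}$$

Second, let $h_{[x]}=\{h(\cdot+x)+h(\cdot-x)\}/2$ and $s_\pm=s(\cdot\pm x)$. Then

$$0\le\sqrt{h_{[x]}}-\frac{s_++s_-}2\le\frac{(s_+-s_-)^2}{4(s_++s_-)}\le\frac12\big(\sqrt{s_+}-\sqrt{s_-}\big)^2 .$$

Lemma 4(a) therefore gives

$$\big\|\sqrt{h_{[x]}}-s\big\|\le\tfrac12x^2\|s''\|+2x^2\|(h^{1/4})'\|_4^2\le Cx^2 .\tag{9}$$

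**Lemma 5.** *For every $\varphi\in L^2$, $\operatorname{Var}\langle\varphi,\sqrt g\rangle\le\|\varphi\|^2/B$. Moreover, $E\|e\|^2\le C(c^4+t^\eta)$.*

**Proof.** Let $g_l=B^{-1}K_c(\cdot-\tilde Y_l)$. On $\{g>0\}$ we have $0\le\sqrt g-\sqrt{g-g_l}\le g_l/\sqrt g$. By the Cauchy–Schwarz inequality,

$$\sum_l\big\langle\varphi,\sqrt g-\sqrt{g-g_l}\big\rangle^2\le\frac1B\sum_l\int_{g>0}\varphi^2\,\frac{g_l}g\le\frac{\|\varphi\|^2}B .$$

The Efron–Stein inequality gives the first claim.

Since $\bar h=\int K(x)h_{[cx]}\,dx$, convexity of the squared Hellinger distance and (9) give $\|\sqrt{\bar h}-s\|^2\le Cc^4$. Also $\operatorname{Var}g(y)\le Ct\bar h(y)$, so

$$E\big(\sqrt g-\sqrt{\bar h}\big)^2\le\min(2\bar h,Ct)\le Ct^\eta\bar h^{1-\eta}.$$

Integrate and use (8). □

The next lemma shows that, up to an error of order $c^2$, the bias of $\sqrt g$ at $y$ depends only on $s(y)$. The terms containing $s'$ in Lemma 4(c) can then be integrated exactly. This is why any $k>2$ suffices.

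**Lemma 6.** *There is a continuous function $\Gamma$ on $[0,(2c)^{-1/2}]$ such that*

$$-\min(x,Ct/x)\le\Gamma(x)\le0,\qquad\Gamma(x)\le-x/2\ \text{ if }x^2\le t/8,\tag{10}$$

$$\|E\sqrt g-s-\Gamma(s)\|\le Cc^2 .\tag{11}$$

*Consequently, $|E\langle\dot s,\sqrt g\rangle|\le C(c^2+t^\eta)$.*

**Proof.** Let $\lambda$ be a subprobability density on $[0,1]$. Let $U_1,\dots,U_B$ be i.i.d. with density $\lambda$ on $[0,1]$ and the remaining mass at the point $2$. Put

$$W=t\sum_lK(U_l),\qquad\Phi(\lambda)=E\sqrt W .$$

By symmetry of $K$, we have $E\sqrt{g(y)}=\Phi(\lambda_y)$, where $\lambda_y(z)=2c\,h_{[cz]}(y)$.

Define $\Gamma(x)=\Phi(\lambda)-x$ for the constant function $\lambda\equiv2cx^2$. For this $\lambda$, $EW=x^2$ and $\operatorname{Var}W\le Ctx^2$. Hence, for $x>0$,

$$0\le-\Gamma(x)=\frac{E(\sqrt W-x)^2}{2x}\le\frac{\operatorname{Var}W}{2x^3}\le\frac{Ct}x .$$

Also $0\le E\sqrt W\le xP(W>0)^{1/2}$ and $P(W>0)\le2x^2/t$. This proves (10).

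We next show that

$$|\Phi(\lambda_1)-\Phi(\lambda_0)|\le Cc^{-1/2}\big\|\sqrt{\lambda_1}-\sqrt{\lambda_0}\big\|_{L^2[0,1]} .\tag{12}$$

Let $\lambda_\alpha=(1-\alpha)\lambda_0+\alpha\lambda_1$, with expectation $E_\alpha$. Put $W_l=W-tK(U_l)$ and

$$b_\alpha(z)=E_\alpha\big[\sqrt{W_1+tK(z)}-\sqrt{W_1}\big].$$

Differentiating the product measure gives $\frac d{d\alpha}\Phi(\lambda_\alpha)=B\int(\lambda_1-\lambda_0)b_\alpha$. By Jensen's inequality,

$$B\int b_\alpha^2\lambda_\alpha\le E_\alpha\sum_l\big(\sqrt W-\sqrt{W_l}\big)^2\le E_\alpha\Big[\sum_l\frac{t^2K(U_l)^2}W;\,W>0\Big]\le t\|K\|_\infty .$$

Furthermore,

$$\frac{(\lambda_1-\lambda_0)^2}{\lambda_\alpha}\le\frac{2(\sqrt{\lambda_1}-\sqrt{\lambda_0})^2}{\min(\alpha,1-\alpha)} .$$

Apply the Cauchy–Schwarz inequality to the derivative and integrate over $\alpha$. Since $Bt=1/c$, this gives (12).

Now compare $\lambda_y$ with the constant $2ch(y)$. By (12),

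$$\big|E\sqrt{g(y)}-s(y)-\Gamma(s(y))\big|^2\le C\int_0^1\Big(\sqrt{h_{[cz]}(y)}-s(y)\Big)^2dz .$$

Integration in $y$ and (9) prove (11). Since $\langle\dot s,s\rangle=0$, it remains to bound $\langle\dot s,\Gamma(s)\rangle$.

Let $\Gamma_1(x)=\int_0^x\Gamma$. By (10), both $|s\Gamma(s)|$ and $|\Gamma_1(s)|$ are at most $\min(h,Ct^\eta h^{1-\eta})$. The functions $\Gamma_1(s)$ and $(y-\nu)\Gamma_1(s)$ are integrable and have integrable derivatives. Therefore

$$\int s'\,\Gamma(s)=0,\qquad\int(y-\nu)s'\,\Gamma(s)=-\int\Gamma_1(s).$$

Lemma 4(c) and Hölder's inequality now give

$$|\langle\dot s,\Gamma(s)\rangle|\le Ct^\eta\int(1+|\xi|)h^{1-\eta}\le Ct^\eta\Big(\int h^{1-\eta p/(p-1)}\Big)^{1-1/p}.$$

The last integral is bounded by (8), because $\eta<\eta_0$. □

We now also assume (B2), and take $B$ so large that $\zeta_B\le1$. Then $t\le1$, and both $\sqrt Bt$ and $\sqrt Bc^2$ are at most $\zeta_B$. It follows that

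$$B^{-1/2}\le c\le\zeta_B,\qquad B^{-1/2}=(\sqrt Bc^2)(\sqrt Bt)^2\le\zeta_B^3 .\tag{13}$$

**Lemma 7.** *The remainder $R=4\langle\dot s,\sqrt g\rangle-B^{-1}\sum_lu(\tilde Y_l)$ satisfies $\sqrt B\,E|R|\le C\zeta_B^{1-2/k_1}$.*

**Proof.** For $T\ge1$, let $u_1$ be $u$ with each coordinate clipped to $[-T,T]$, and let $u_2=u-u_1$. Then $\|u_2s\|\le CT^{1-k_1/2}$.

The function $u_1s$ is $2\dot s$ clipped to $[-Ts,Ts]$. By the bounds on $\|\dot s'\|$ and $\|s'\|$, translating it by $x$ changes it by at most $CT|x|$ in $L^2$. Since $|u_1|\le2T$, it follows that $\|\{u_1(\cdot+x)-u_1\}s\|\le CT|x|$. Hence

$$\|(K_c*u_1-u)s\|\le C(Tc+T^{1-k_1/2}).$$

The identity $2s\sqrt g=g+h-e^2$ gives

$$R=\frac1B\sum_l(K_c*u_1-u)(\tilde Y_l)+\int u_1h-\int u_1e^2+2\langle u_2s,\sqrt g\rangle .$$

By Lemma 6, $\sqrt B|ER|\le C\zeta_B$. Centering each term and using Lemma 5 and (13), we obtain

$$\sqrt B\,E|R-ER|\le C(T\zeta_B+T^{1-k_1/2}).$$

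Take $T=\zeta_B^{-2/k_1}$. □

Apply the estimator of Section 3.2, still defined through $h_J$, to the sample $\tilde Y_1,\dots,\tilde Y_B$. Write the result as $\vartheta+\hat\Delta$, and put $\Delta^*=4I^{-1}\langle\dot s,\sqrt g\rangle$.

**Lemma 8.** *For large $B$, $\sqrt B\,E|\hat\Delta-\Delta^*|\le CB^{-\delta}$.*

**Proof.** By (6),

$$\mathcal A(g,h_{\vartheta+\hat\Delta})\ge\sup_{\theta_1\in\Theta}\mathcal A(g,h_{\vartheta_1})-3J^{-1/2}B^{-3}.\tag{14}$$

*Step 1: an event of high probability.* Lemma 5 gives $E\|g-h\|_1\le2E\|e\|\le CB^{-1/4}$. By the bounded differences inequality, $\|g-h\|_1\le CB^{-1/4}$ outside an event of probability $\exp(-\sqrt B/2)$.

If $0\le\varphi\le b$, then $\int\varphi g$ is an average of i.i.d. variables with values in $[0,b]$. Since $\exp(x)\le1+2x$ on $[0,1]$, Markov's inequality gives

$$P\Big(\int\varphi g\ge2\int\varphi\bar h+x\Big)\le\exp(-Bx/b).$$

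Set $T=B^{1/k}$ and apply this bound twice:

- with $\varphi=w^21\{B^{1/16}<w\le T\}$, $b=T^2$ and $x=B^{-(1-2/k)/2}$, noting that $\int\varphi(h+\bar h)\le CB^{-(k-2)/16}$;
- with $\varphi=1\{w>T\}$, $b=1$ and $x=B^{-1+1/p}$, noting that $\int\varphi(h+\bar h)\le C/B$.

Use $e^2\le|g-h|$ on $\{w\le B^{1/16}\}$ and $e^2\le g+h$ in the two regions above. We obtain an event $\mathcal E$, with $P(\mathcal E^c)\le3\exp(-B^\delta)$, on which

$$\|e\|\le CB^{-1/8},\qquad\|we1_{\{w\le T\}}\|\le CB^{-\delta},\qquad\|w^{-k/p}e1_{\{w>T\}}\|\le CB^{-1/2-1/(2p)} .$$

*Step 2: the expansion on $\mathcal E$.* Lemma 4(b) gives

$$|\langle d_\Delta,e\rangle|\le CB^{-\delta}(|\Delta|^2+B^{-1}).$$

Let $\Psi(\Delta)=\|s_{\vartheta+\Delta}-\sqrt g\|^2=\|\Delta^\top\dot s+d_\Delta-e\|^2$. Expanding the square, we find for $|\Delta|\le1/C$ that

$$\Psi(\Delta)=\Psi_0+\tfrac14(\Delta-\Delta^*)^\top I(\Delta-\Delta^*)+O\big(|\Delta|^{2+k/(2p)}+B^{-\delta}(|\Delta|^2+B^{-1})\big),$$

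where $\Psi_0$ does not depend on $\Delta$.

We have $|\Delta^*|\le C\|e\|$. By (14), $\|s_{\vartheta+\hat\Delta}-s\|\le2\|e\|+3B^{-3/2}$, so Lemma 4(e) gives $|\hat\Delta|\le CB^{-\delta}$. The expansion thus applies at both points, and (14) gives $\Psi(\hat\Delta)\le\Psi(\Delta^*)+6B^{-3}$. By Lemma 4(d),

$$|\hat\Delta-\Delta^*|^2\le CB^{-\delta}\big(|\hat\Delta|^2+|\Delta^*|^2+B^{-1}\big).$$

For large $B$ this implies $|\hat\Delta-\Delta^*|\le CB^{-\delta}(|\Delta^*|+B^{-1/2})$ on $\mathcal E$. Lemmas 5 and 6 give $E|\Delta^*|\le CB^{-1/2}$, so $\mathcal E$ contributes the required amount.

*Step 3: the complement of $\mathcal E$.* Both $\Delta^*$ and the second coordinate of $\hat\Delta$ are bounded. The first coordinate is a priori bounded only by $C\sqrt J$, and $J$ is unrestricted. By the Cauchy–Schwarz inequality, it suffices to prove $E\hat\Delta_1^2\le CB^3$.

Suppose that $|\hat\Delta_1|\ge2\max_lw(\tilde Y_l)$. The support of $g$ is then at distance at least $|\hat\Delta_1|/2$ from $\nu+\hat\Delta_1$. The Cauchy–Schwarz and Chebyshev inequalities give $\mathcal A(g,h_{\vartheta+\hat\Delta})\le C/|\hat\Delta_1|$. The error term in (14) is also at most $C/|\hat\Delta_1|$. Thus, in all cases,

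$$|\hat\Delta_1|\le2\max_lw(\tilde Y_l)+C/\mathcal A(g,h).$$

Because $gh\le C/c$,

$$\mathcal A(g,h)\ge\frac{\sqrt c}C\int gh\ge\frac{\sqrt c}{CB}\max_{l\le6}\bar h(\tilde Y_l).$$

By (B1), an interval of length $c/C$ that contains a point where $\bar h\le x$ has $h$-mass at most $Ccx$. For $x\le1$, cover $\{|y-\nu|\le x^{-1/3}\}$ by such intervals and use Chebyshev's inequality outside. This gives $P(\bar h(\tilde Y_1)\le x)\le Cx^{2/3}$. The maximum of six copies is therefore at most $x$ with probability at most $Cx^4$, and its inverse has a bounded second moment. Hence $E\hat\Delta_1^2\le CB+CB^2/c\le CB^3$. □

**Proof of Theorem 1.** Lemma 3 gives (H), and Lemma 4(d) gives the bounds on $I$. Combine Lemmas 7 and 8 with (13) and the bound $\int_{|u|>B}|u|h\le C/B$. This yields

$$E\Big|\sqrt B\hat\Delta-B^{-1/2}\sum_l\psi(\tilde Y_l)\Big|\le C\zeta_B^\delta .$$

As a function of the sample, the expression inside the expectation is bounded by $C(\sqrt{BJ}+B^{3/2})$. For each $i$, the sample $(Y_{il})_{l\le B}$ can be coupled to equal $(\tilde Y_l)_{l\le B}$ outside an event of probability $J^{-1}B^{-5}$. The same bound therefore holds for each $i$ with the actual data. Averaging over $i$ proves (1).

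The same coupling and Lemma 4 give, uniformly,

$$|E\psi(Y)|\le C/B,\qquad E|\psi(Y)|^{\min(k_1,3)}\le C,\qquad E\psi(Y)\psi(Y)^\top-I^{-1}\to0 .\tag{15}$$

The theorems of Lyapunov and Pólya now give (2) along every admissible sequence of block lengths, parameters and designs. This is the asserted uniformity. □

### 3.6. Joint Limits

Let $(D_1,Z_1)$ and $(D_2,Z_2)$ come from two independent projections of the same block. When $S=1$, the second projection is auxiliary.

**Lemma 9.** *Consider a sequence with $B\to\infty$ that satisfies the assumptions of Theorem 1. Suppose that $\theta$ converges, with limit again written $(\mu,\sigma)$, that $1/m\to\lambda$ and $1/S\to x$, and that*

$$(D_1,Z_1,D_2,Z_2)\xrightarrow{d}(D_1^*,Z_1^*,D_2^*,Z_2^*).$$

*Put $Y_i^*=\mu D_i^*+\sigma Z_i^*$. Then the family of laws of*

$$Y_1^*+\Delta_1(1+\lambda D_1^*)+\Delta_2Z_1^*$$

*is differentiable in quadratic mean at $\Delta=0$, with a score $u_*$ and information $I_*=\lim I$. Moreover, $\sqrt B(\hat\vartheta-\vartheta)$ converges in law to a centered Gaussian vector with covariance*

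$$xI_*^{-1}+(1-x)\,I_*^{-1}E\big[u_*(Y_1^*)u_*(Y_2^*)^\top\big]I_*^{-1}.\tag{16}$$

**Proof.** Translate all functions and observations by $\nu$. For each small $\Delta$, the densities $h_{\vartheta+\Delta}$ converge weakly to the stated law. Their derivatives are bounded in $L^1$, so convolution with a Gaussian density of variance $\epsilon^2$ changes them by at most $C\epsilon$ in $L^1$. The convolutions converge in $L^1$ by Scheffé's theorem. Hence $h_{\vartheta+\Delta}$ converges in $L^1$, and $s_{\vartheta+\Delta}$ converges in $L^2$. Let $s_*$ be the limit at $\Delta=0$.

The uniform bound on $\|d_\Delta\|$ in Lemma 4(b) now shows that the sequence $\dot s$ is Cauchy in $L^2$, and that its limit $\dot s_*$ is the derivative of the limiting root densities. As a two-sided derivative of nonnegative functions, $\dot s_*$ vanishes almost everywhere on $\{s_*=0\}$. Thus $2\dot s_*=u_*s_*$ and $I\to I_*$.

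For bounded continuous $\varphi:\mathbb R\to\mathbb R^2$, Lemma 4(a) and (6) give

$$E|I\psi(Y)-\varphi(Y)|^2=\|2\dot s-\varphi s\|^2+o(1)\to E|u_*(Y_1^*)-\varphi(Y_1^*)|^2 .$$

The limit can be made arbitrarily small by the choice of $\varphi$. Joint weak convergence therefore implies

$$E\psi(Y_{11})\psi(Y_{21})^\top\to I_*^{-1}E\big[u_*(Y_1^*)u_*(Y_2^*)^\top\big]I_*^{-1}.$$

The block averages $S^{-1}\sum_i\psi(Y_{il})$ are i.i.d. in $l$, and their covariance tends to (16). They inherit the first two bounds in (15). Lyapunov's theorem and (1) complete the proof. □

**Proof of Theorem 2.** By Lemma 1, either hypothesis implies that $m/\sqrt J\to1$ and that (R1) holds for large $B$ with some fixed constant.

We claim that $D\to0$ in probability. If $J^{p/2}\gamma^2$ is bounded, then (4) gives $E(\sqrt J-A)\le C\gamma^{2-2/p}\to0$. Under (R2), interpolation between the moments of orders $2$ and $2p$ gives $E(r_1-1)^4\to0$. The right side of (5) then tends to zero in $L^2$. The claim follows in both cases.

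Put $Z^0=J^{-1/2}\sum_j\varepsilon_j$. Then $E(Z_i-Z^0)^2=E|a-a^0|^2\le4\gamma^2\to0$. Every subsequence has a further subsequence along which $\theta$, $1/J$, $1/S$ and the law of $Z^0$ converge. Along it, Lemma 9 applies with $D_i^*=0$ and $Z_1^*=Z_2^*$, so (16) equals $I_*^{-1}$.

The design $a\equiv a^0$ has the same limiting family. With $H=\operatorname{diag}(\sqrt J,1)$, its information $\bar I=H^{-1}I_J(\theta)H^{-1}$ therefore also converges to $I_*$. Hence

$$\sqrt B\,\bar I^{1/2}H(\hat\theta-\theta)\xrightarrow{d}G .$$

Finally, $I_J(\theta)^{1/2}=O\bar I^{1/2}H$ for an orthogonal matrix $O$. The orthogonal group is compact and preserves the law of $G$, so the theorem follows. □

**Proof of Theorem 3.** By Lemma 1, Theorem 1 applies. The variances in (3) are bounded above and away from zero. We may therefore pass to a subsequence along which $\theta$, $\beta$, $v$ and $1/S$ converge, and we keep the same letters for the limits.

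Expanding $\bar r/\sqrt Q$ at $(1,\beta)$ gives

$$A-\sqrt{J/\beta}=-\frac{\sqrt J}{2\beta^{3/2}}\{(Q-\beta)-2\beta(\bar r-1)\}+o_P(1).$$

By Lyapunov's theorem and the $L^p$ bound in Lemma 1, $D\xrightarrow{d}N(0,v)$ and $J/m^2\to\beta$. The variables $D_1$ and $D_2$ are independent.

The inner product of the two projection directions tends to $1/\beta$ in probability, and each direction satisfies $\sum_j|a_j|^k\to0$ in probability. Apply Lyapunov's theorem conditionally on the directions. It shows that $(Z_1^*,Z_2^*)$ is Gaussian with unit variances and correlation $1/\beta$, and is independent of $(D_1^*,D_2^*)$.

Thus $(Y_1^*,Y_2^*)$ is centered Gaussian with variances $\tau^2$ and covariance $\sigma^2/\beta$. The limiting family in Lemma 9 is $N(\Delta_1,\mu^2v+(\sigma+\Delta_2)^2)$, for which

$$I_*^{-1}u_*(y)=\Big(y,\ \frac{y^2-\tau^2}{2\sigma}\Big)^\top .$$

The matrices with weights $x$ and $1-x$ in (16) are therefore

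$$\operatorname{diag}\Big(\tau^2,\frac{\tau^4}{2\sigma^2}\Big)\qquad\text{and}\qquad\operatorname{diag}\Big(\frac{\sigma^2}\beta,\frac{\sigma^2}{2\beta^2}\Big).$$

Multiplying the first coordinate by $\sqrt J/m$ gives (3). □

### 3.7. Sharpness of the Conditions

**Theorem 4.** *Assume (B1), let $S=1$, and fix $\theta\in\Theta_0$.*

*(i) Assume (D1), (D2), (B2), $\mu\neq0$ and $J\to\infty$. There are product designs with $J\gamma^4\to1$ for which $\sqrt{JB}(\hat\mu-\mu)$ has a Gaussian limit with variance greater than $\sigma^2$, the limiting variance at $\gamma=0$.*

*(ii) Assume (B2), $\gamma=0$ and $J=o(\log B)$. There is a density $f$ satisfying (D1), with all moments finite, for which $\sqrt B|\hat\vartheta-\vartheta|$ is not bounded in probability.*

*(iii) Let $J=1$ and $\gamma=0$, and let $f$ be the standardized Student density with $\kappa>2$ degrees of freedom. If $c_B=B^{-b}$ with $(\kappa-1)/(2\kappa)<b<1/2$, then $\sqrt B|\hat\theta-\theta|\to\infty$ in probability.*

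In the setting of (iii), Theorem 1 covers every $b$ with $1/4<b<(\kappa-1)/(2\kappa)$, on taking $k$ close to $\kappa$ and $p$ large. The upper endpoint is thus exact, and the range closes as $\kappa\downarrow2$.

**Proof.** (i) Let $r_j=1+J^{1/4}(\chi_j-1/J)$, where the $\chi_j$ are independent Bernoulli variables with mean $1/J$. Then $J\gamma^4\to1$, and $r_j\ge1/2$ for $J\ge3$. With $n=\sum\chi_j$,

$$0\le\sqrt J-A=\frac{\sqrt J\,n(1-n/J)}{Q(\sqrt J+A)}\le4n .$$

Hence (R1) holds with some fixed constant, $m/\sqrt J\to1$, and $D\xrightarrow{d}D^*=(1-\Pi)/2$, where $\Pi$ is Poisson with mean one. Since $\max_j|a_j|\to0$, the limit $Z^*$ is standard normal and independent of $D^*$.

Lemma 9 gives the limiting variance $(I_*^{-1})_{11}\ge1/(I_*)_{11}$. The conditional law of $Z^*$ given $\mu D^*+\sigma Z^*$ is nondegenerate, so

$$(I_*)_{11}=\sigma^{-2}E\big(E[Z^*\,|\,\mu D^*+\sigma Z^*]\big)^2<\sigma^{-2}.$$

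This proves (i).

For the other two parts we use a common criterion. Under (H), Lemma 4(b) gives, for any density $g$,

$$\mathcal A(g,h_{\vartheta+\Delta})=\mathcal A(g,h)+\Delta^\top\langle\dot s,\sqrt g\rangle+O(|\Delta|^2\|w\sqrt g\|).$$

Suppose that $\|w\sqrt g\|=O_P(1)$ and $\sqrt B|\langle\dot s,\sqrt g\rangle|\to\infty$ in probability. Take a step of length $B^{-1/2}$ in the direction of $\langle\dot s,\sqrt g\rangle$. For each fixed $T$, this shows that, with probability tending to one,

$$\max_{\sqrt B|\Delta|\le T}\mathcal A(g,h_{\vartheta+\Delta})<\max_{\sqrt B|\Delta|\le T+1}\mathcal A(g,h_{\vartheta+\Delta}).\tag{17}$$

In both applications $E\|w\sqrt g\|^2$ is bounded, because the observations have variance $\sigma^2$.

(ii) We take $f$ to be the standardized density of the mixture $\sum_{j\ge0}2^{-j-1}N(0,b_j^2)$, where $1=b_0>b_1>\cdots>0$ are chosen inductively. All its moments are finite.

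Suppose $b_0,\dots,b_n$ have been chosen, and temporarily set all later values to zero. Constants may now depend on $n$. Then $Z=0$ with probability $\pi=2^{-(n+1)J}=B^{-o(1)}$.

Conditionally on $Z\ne0$, the law of $Z$ is a mixture of centered normal laws with variances between $n'/(CJ)$ and $C$. Here $n'$ is a Binomial$(J,1-2^{-n-1})$ variable conditioned to be positive. Since $E(J/n')^{p/2}\le C$, this conditional law satisfies (H) with $D=0$. Let $h_\vartheta$ be the location-scale family that it generates.

Let $n_0$ be the number of observations equal to $\nu$, so that $n_0/(B\pi)\to1$ in probability. Write $g=g_0+(n_0/B)K_c(\cdot-\nu)$. Since $\pi\le1/2$, Lemmas 5 and 6, applied conditionally to the other $B-n_0$ observations, give $\langle\dot s,\sqrt{g_0}\rangle=O_P(B^{-1/2})$.

We have $s(\nu)\ge1/C$, and $s'$ is bounded because $\|s'\|+\|s''\|\le C$. Lemma 4(c) thus gives $\partial_\sigma s\le-1/C$ on $[\nu-c,\nu+c]$. Since $g\le C/c$,

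$$-\big\langle\partial_\sigma s,\sqrt g-\sqrt{g_0}\big\rangle\ge\frac{\sqrt c}C\int(g-g_0)=\frac{\sqrt c\,n_0}{CB}.$$

By (13), $\pi\sqrt{Bc}\to\infty$, so the criterion applies. Choose $B_n\ge n$ such that (17), with $T=n$, has probability greater than $3/4$ at $B=B_n$, and both balls lie in the parameter space.

Keep $B=B_n$ fixed, restore the later scales, and let $b_{n+1}\to0$. Generate the data with the same mixture labels and the same standard normal variables. Then $g$ converges in $L^1$ almost surely to the estimate just considered.

The part of the model in which some label is at most $n$ converges in $L^1$ to $(1-\pi)h_\vartheta$. The remaining part concentrates at a point, so its affinity with $g\le C/c$ tends to zero. Hence the objective function converges to $\sqrt{1-\pi}\,\mathcal A(g,h_\vartheta)$, uniformly in the parameter and in the later scales.

We can therefore fix $b_{n+1}>0$ so small that, for every continuation of the sequence, the strict inequality (17) holds for the actual objective function with probability greater than $1/2$. The resulting $f$ satisfies $P(\sqrt{B_n}|\hat\vartheta-\vartheta|>n)>1/2$ for every $n$.

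(iii) Condition (H) holds with $\tilde Z=Z$, for $2<k<\kappa$ and large $p$. The scale score of Student's density is bounded, and it exceeds a positive constant outside a bounded interval. By (10) and (11),

$$E\langle\partial_\sigma s,\sqrt g\rangle\le C(t+c^2)-\frac1C\int_{h\le t/8}h\le C(t+c^2)-\frac1Ct^{\kappa/(\kappa+1)} .$$

The assumptions on $b$ give $\sqrt B(t+c^2)\to0$ and $\sqrt B\,t^{\kappa/(\kappa+1)}\to\infty$. By Lemma 5, the fluctuation about this mean is $O_P(B^{-1/2})$. Thus, for every $T$, (17) holds with probability tending to one. □

## 4. Example

Formula (3) can be used to choose the sensing distribution. For Gaussian sensing variables,

$$v=\frac{\gamma^4(1+2\gamma^2)}{2\beta^3}>0\qquad(\gamma>0).$$

The term $\mu^2v$ can be removed at any prescribed variance. Let

$$P\big(r_1=\beta\pm\gamma\sqrt\beta\big)=\tfrac12\big(1\mp\gamma/\sqrt\beta\big).$$

This law has mean one and variance $\gamma^2$, and $(r_1-\beta)^2$ is constant. Hence $v=0$, and the law minimizes both variances in (3) for given $\gamma$ and $S$:

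$$V_\mu=\sigma^2\Big(1+\frac{\gamma^2}S\Big),\qquad V_\sigma=\frac{\sigma^2}2\Big(\frac1S+\frac{1-1/S}{\beta^2}\Big).$$

For $S\ge2$ and $\gamma>0$, this $V_\sigma$ is strictly smaller than the value $\sigma^2/2$ obtained as $\gamma\to0$. The cost in $V_\mu$ vanishes as $S$ grows. Table 1 uses the parameter values of the simulations in [1].

**Table 1.** The variances (3) for $\mu=2$ and $\sigma=1$.

| Sensing law | $S$ | $V_\mu$ | $V_\sigma$ |
|---|---|---|---|
| $\gamma=0$ | any | 1.00 | 0.500 |
| Gaussian, $\gamma=1$ | 1 | 3.50 | 1.531 |
| Two-point, $\gamma=1$ | 1 | 2.00 | 0.500 |
| Gaussian, $\gamma=1$ | 10 | 1.25 | 0.266 |
| Two-point, $\gamma=1$ | 10 | 1.10 | 0.163 |

## 5. Discussion and Extensions

Our hypotheses are not formally weaker than those of [1] in every respect. We use a bounded kernel that is positive near the origin. For bounded $J$, we impose smoothness on $f$ rather than on the compressed density, although the proof of Theorem 1 needs only (H).

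In case (I) with $S=1$, Theorem 1 shows that the MHDE attains the inverse Fisher information of the observations $Y_{1l}$. We make no efficiency claim for the joint law of several projections, or for experiments in which the sensing variables are also used. The results concern the estimator based on the exact density $h_J$, as do Theorems 1 and 2 of [1]. They do not cover the Gaussian working model used in the numerical section of that paper, or the double limits of its influence functions.

When only the variance of $q$ is controlled and $J$ grows, the joint limit holds for bounded $J^{p/2}\gamma^2$ and can fail when $J\gamma^4\to1$. The exact boundary remains open. We have not optimized the exponent $\delta$ in (1).

## 6. Concluding Remarks

For smooth parent densities with more than two moments, and under (B1) and (B2), the iterated limits of [1] extend to a double limit. With enough moments on the sensing variables, the limit is also uniform in the block length and in the number of projections. Under the same moment conditions, blocks of logarithmic length give asymptotic normality without any smoothness of the parent density, and blocks of smaller order do not in general.

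## References

1. Li, L.; Vidyashankar, A.N.; Diao, G.; Ahmed, E. Robust inference after random projections via Hellinger distance for location-scale family. *Entropy* **2019**, *21*, 348.
2. Beran, R. Minimum Hellinger distance estimates for parametric models. *Ann. Stat.* **1977**, *5*, 445–463.
3. Tamura, R.N.; Boos, D.D. Minimum Hellinger distance estimation for multivariate location and covariance. *J. Am. Stat. Assoc.* **1986**, *81*, 223–229.
4. Cheng, A.; Vidyashankar, A.N. Minimum Hellinger distance estimation for randomized play the winner design. *J. Stat. Plan. Inference* **2006**, *136*, 1875–1910.
5. Hooker, G. Consistency, efficiency and robustness of conditional disparity methods. *Bernoulli* **2016**, *22*, 857–900.
6. Kuchibhotla, A.K.; Basu, A. On the asymptotics of minimum disparity estimation. *Test* **2017**, *26*, 481–502.
7. Deng, F.; Vidyashankar, A.N. Private minimum Hellinger distance estimation via Hellinger distance differential privacy. *arXiv* **2025**, arXiv:2501.14974.
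8. Kepplinger, D.; Vidyashankar, A.N. Minimum Hellinger distance estimators for complex survey designs. *arXiv* **2025**, arXiv:2510.14055.
9. Guttorp, P.; Siegel, A.F. Consistent estimation in partially observed random walks. *Ann. Stat.* **1985**, *13*, 958–969.
10. Duval, C.; Hoffmann, M. Statistical inference across time scales. *arXiv* **2011**, arXiv:1106.1031.
11. Boucheron, S.; Lugosi, G.; Massart, P. *Concentration Inequalities: A Nonasymptotic Theory of Independence*; Oxford University Press: Oxford, UK, 2013.
12. Devroye, L. Exponential inequalities in nonparametric estimation. In *Nonparametric Functional Estimation and Related Topics*; Kluwer: Dordrecht, The Netherlands, 1991; pp. 31–44.
13. Stam, A.J. Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Inf. Control* **1959**, *2*, 101–112.
14. Bobkov, S.G. Moments of the scores. *IEEE Trans. Inf. Theory* **2019**, *65*, 5294–5301.
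15. Bobkov, S.G. Fisher-type information involving higher order derivatives. *arXiv* **2024**, arXiv:2412.10200.
16. Bally, V.; Caramellino, L. Asymptotic development for the CLT in total variation distance. *arXiv* **2014**, arXiv:1407.0896.
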